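# A pressure inequality for polytopes, and application to Hamiltonian Monte Carlo with reflections from a cold start

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hamiltonian Monte Carlo (HMC) with boundary reflections is known to sample the $n$-dimensional cube in $O(\log n)$ steps of $O(n)$ reflections, without a warm start. This paper extends that behaviour to polytopes with $m$ facets, using mass matrices built from the pressure on the facets. We obtain three results. First, pressure acts as curvature: it bounds the covariance of a uniform or truncated Gaussian law, with a sharp constant. Second, for every polytope there exist mass matrices with which HMC, after a negligible truncation and with a modified reflection rule, reaches accuracy $\varepsilon$ from a cold start in $O(\log(m/\varepsilon))$ steps and $O(n\log^4(m/\varepsilon))$ expected reflections. Third, given a point in the half-size copy of the polytope about its centroid, a nearly uniform sample can be drawn in $\tilde O(m^\omega+m^{7/3})$ expected real operations, where $\omega$ is the exponent of matrix multiplication. Neither rounding nor a warm start is needed. The last two results use a recently announced log-Sobolev inequality for subgaussian log-concave measures.

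**Key-words:** HMC, polytope, billiard walk, pressure, mixing time, rounding

# 1 Introduction

## 1.1 Why do reflections help?

**HMC with reflections.** Billiard walk [2] and exact HMC for truncated Gaussians [3] sample a polytope by following trajectories that bounce on its facets. After preprocessing, a reflection costs $O(m)$ operations [4]. Chevallier, Pion and Cazals [1] proved that on the cube such a walk mixes from any point in $O(\log n)$ steps, with $O(n)$ reflections per step on average. Their proof uses the product structure. They asked how reflections affect mixing in general, and how to set the travel time at run time.

**Warm starts and rounding.** On a convex domain, the $L^2$ relaxation time of reflected HMC is of the order of the square root of the Poincaré constant [5]. By the KLS theorem [6], it is bounded in isotropic position. Using this bound requires a warm start and a rounded body, and both are expensive. Billiards have been used for isotropic rounding in [7], and [8] generates a warm start in an isotropic body with $\tilde O(n^{2.5})$ membership queries. Interior point samplers [9, 10, 11] avoid rounding, but solve linear systems at every step. For $m=O(n)$, we know of no published sampler with subcubic running time, even for centrally symmetric polytopes.

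**Entropy methods.** A cold start has exponentially large $L^2$ distance to the target, but only polynomial relative entropy. For smooth log-concave targets, kinetic dynamics contract entropy at a rate set by the log-Sobolev or transport constant [12, 13, 14]. This calls for a different position, since the log-Sobolev constant of an isotropic log-concave measure can be of order $n$ [15].

**Pressure.** The pressure on a facet is the momentum it receives per unit time, so a trajectory can measure it. Weighting the facet normals by their pressures defines a matrix $H$. For the uniform law, $H$ describes the ellipsoid of Lutwak, Yang and Zhang, who proved that $\mathrm{Cov}\succeq H^{-1}/(n+2)$ [17]. We need an inequality in the other direction. It is closely related to the logarithmic Brunn–Minkowski inequality [18, 19].

**Remark 1.** *We use the following notation.*

- $|x|_H^2=x^THx$, and $\mathcal W_H$ is the quadratic Wasserstein distance for this norm.
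- $\bar\nu$ is the mean of $\nu$, $\mathcal H(\nu)$ its differential entropy, and $\mathrm{KL}$ the relative entropy.
- For facet normals $a_i$ and weights $c\in\mathbb R_+^m$, we set $\Lambda(c)=\sum_ic_ia_ia_i^T$ and $|c|=\sum_ic_i$.
- $C$ is a universal constant, which may change from line to line.

## 1.2 Contributions

1. Section 2 proves that $\mathrm{Cov}\preceq H^{-1}$, together with an entropy form of this bound (Theorem 1). This is a Brascamp–Lieb inequality in which flat walls count as curvature.

2. Section 3 shows that with mass matrix $H$, each HMC step contracts entropy by a fixed factor (Theorem 2). The travel time depends only on the asymmetry of the polytope. At equilibrium there are at most $n$ reflections per unit time. We also show that suitable mass matrices and a modified reflection rule give $\tilde O(n)$ reflections in total from a cold start (Theorem 3).

3. Section 4 learns a mass matrix from the reflections, without estimating a covariance. Given a rough centre, this yields a uniform sampler with $\tilde O(m^{4/3})$ reflections and polylogarithmically many matrix products (Theorem 4).

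Theorems 2–4 depend on the preprint [16], through Lemma 3 only. Theorem 1 does not.

# 2 Pressure as curvature

Let $P=P(b)=\{x\in\mathbb R^n:a_i\cdot x\le b_i,\ i\le m\}$ be bounded, with nonempty interior and distinct bounding hyperplanes. Write $s_i(x)=b_i-a_i\cdot x$ for the slacks. A *target* is a probability density
$$\mu\propto 1_Pe^{-U},\qquad U(x)=\tfrac12|x|_Q^2-\xi\cdot x,\qquad Q\succeq0 .$$
This covers uniform, exponential and Gaussian laws.

## 2.1 The pressure inequality

**Definition 1.** *The pressures and the pressure matrix of a target are*
$$p_i(\mu)=\frac1{|a_i|}\int_{P\cap\{s_i=0\}}\mu=\frac{\partial}{\partial b_i}\log\int_{P(b)}e^{-U},\qquad H_\mu=Q+\sum_i\frac{p_i(\mu)}{s_i(\bar\mu)}\,a_ia_i^T .$$

The divergence theorem gives, for every $z$,
$$\sum_ip_ia_i=-\mathbb E_\mu\nabla U,\qquad \sum_ip_is_i(z)=n-\mathbb E_\mu[(x-z)\cdot\nabla U].\tag{1}$$

**Theorem 1.** *Let $\mu$ be a target and $\nu$ a probability density on $P$. Put $r_i=s_i(\bar\nu)/s_i(\bar\mu)$. Then*
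$$\mathrm{KL}(\nu|\mu)\ \ge\ \tfrac12|\bar\nu-\bar\mu|_Q^2+\sum_ip_i(\mu)\,s_i(\bar\mu)\,(r_i-1-\log r_i).\tag{2}$$
*In particular, $\mathrm{Cov}(\mu)\preceq H_\mu^{-1}$.*

*Proof.* Translate so that $\bar\mu=0$. For $b'\in(0,\infty)^m$, set
$$\Phi(b',\xi')=\log\int_{P(b')}e^{\xi'\cdot x-|x|_Q^2/2}dx,\qquad \mathcal S(b')=\min_{\xi'}\Phi(b',\xi').$$
We have $\mathcal S\le\Phi(\cdot,\xi)$, with equality at $b$ because $\mu$ is centred. By Lemma 1 below, $\mathcal S$ is concave in the variables $\log b'_i$. Hence
$$\mathcal S(b')\le\Phi(b,\xi)+\sum_ip_ib_i\log(b_i'/b_i).$$

Let $z=\bar\nu$ and $b_i'=s_i(z)=r_ib_i$. Under $\nu$, the vector $x-z$ is centred and lies in $P(b')$. The Gibbs variational principle gives $\mathcal H(\nu)-\frac12\mathbb E_\nu|x-z|_Q^2\le\mathcal S(b')$. Moreover
$$\mathrm{KL}(\nu|\mu)=\Phi(b,\xi)-\mathcal H(\nu)+\tfrac12\mathbb E_\nu|x-z|_Q^2+\tfrac12|z|_Q^2-\xi\cdot z,$$
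and $-\xi\cdot z=\sum_ip_ib_i(r_i-1)$ by (1). This proves (2).

Finally, apply (2) to $\nu\propto e^{h\,u\cdot x}\mu$ and let $h\to0$. With $\Sigma=\mathrm{Cov}(\mu)$, the terms of order $h^2$ give $\Sigma H_\mu\Sigma\preceq\Sigma$. □

**Remark 2.** *The constant is optimal: the uniform law on a simplex has $\mathrm{Cov}=\frac n{n+2}H_\mu^{-1}$.*

Since $r-1-\log r\ge(r-1)^2/(2\max(1,r))$, inequality (2) implies
$$|\bar\nu-\bar\mu|_Q^2+\sum_ip_i(\mu)\frac{(s_i(\bar\nu)-s_i(\bar\mu))^2}{\max_Ps_i}\le2\,\mathrm{KL}(\nu|\mu).\tag{3}$$

### 2.1.1 Lemmas used in the proof

**Lemma 1.** *The function $t\mapsto\mathcal S(e^{t_1},\dots,e^{t_m})$ is concave on $\mathbb R^m$.*

For $Q=0$ and symmetric polytopes, this is the logarithmic Brunn–Minkowski inequality, conjectured in [18] and announced in [19]. We believe that the moment map argument below is in substance that of [19], and claim no novelty for it. We give it in full because we need centring in place of symmetry.

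Let $e^{-V}dx$ be a centred probability measure on $\mathbb R^n$, with $V$ smooth and $D^2V\succeq\epsilon I$ for some $\epsilon>0$. In this subsection, $\mathbb E$ refers to this measure. There is a smooth convex $\psi$ such that $\nabla\psi$ is a diffeomorphism of $\mathbb R^n$ carrying $e^{-\psi}dy$ to $e^{-V}dx$, and $0\prec D^2\psi\preceq\epsilon^{-1}I$. See [20] for existence, [21, 22] for the bound, and [23] for regularity.

For $x=\nabla\psi(y)$, put $\tau(x)=D^2\psi(y)$. Repeated indices are summed, and subscripts on $V$ and $u$ denote derivatives in $x$. Define
$$\partial_j=\frac{\partial}{\partial x_j},\qquad\partial^j=\frac\partial{\partial y_j}=\tau^{jk}\partial_k,\qquad d_j=\partial_j-V_j,\qquad d^j=\partial^j-x_j .$$
Integration by parts in $x$ and in $y$ shows that $-d_j$ and $-d^j$ are the adjoints of $\partial_j$ and $\partial^j$. Therefore $d^jg=d_k(\tau^{jk}g)$. We also have
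$$[\partial_k,d_j]=-V_{jk},\qquad[\partial^k,d^j]=-\tau^{jk},\qquad \mathcal L:=d_j\partial^j=d^j\partial_j=\tau^{jk}\partial_j\partial_k-x\cdot\nabla .\tag{4}$$

**Lemma 2.** *For $u\in C_c^\infty$, put $M=\tau\,D^2u\,\tau$, $F^i=d_jM^{ij}$ and $f=d_iF^i$. Then*
$$\mathbb Ef^2\ge\mathbb E\big[F^TD^2V\,F+\mathrm{tr}(D^2V\,M\tau^{-1}M)\big].\tag{5}$$
*Moreover, an $L^2$ function orthogonal to all such $f$ is affine.*

*Proof.* By (4), $\mathbb Ef^2=\mathbb E[F^TD^2VF+\mathrm{tr}((DF)^2)]$, where $DF=(\partial_kF^i)$. Let $N=\tau D^2u$, so that $N^i_b=\partial^iu_b$. Then
$$F^i=d^bN_b^i=\partial^i(\mathcal Lu+u),\qquad f=\mathcal L(\mathcal L+1)u.$$
Both $DF$ and $N$ are products of a symmetric matrix with $\tau^{-1}$. Thus $\mathrm{tr}((DF+N)^2)\ge0$, which gives
$$\mathbb E\,\mathrm{tr}((DF)^2)\ge2I_0-\mathbb E\,\mathrm{tr}(N^2),\qquad I_0=-\mathbb E[\partial_kF^iN_i^k]=-\mathbb E[\partial^aF^iu_{ai}].$$

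Insert $F^i=d_jM^{ij}$ in the first expression for $I_0$, and $F^i=d^bN^i_b$ in the second. Commuting with (4) and integrating by parts,
$$I_0=\mathbb E\big[\mathrm{tr}(D^2V\,M\tau^{-1}M)+\partial_kM^{ij}\,\partial_jN_i^k\big]=\mathbb E\big[\mathrm{tr}(N^2)+\partial^aN_b^i\,\partial^bu_{ai}\big].$$
So (5) follows if $R=\partial_kM^{ij}\partial_jN_i^k+\partial^aN_b^i\partial^bu_{ai}$ is nonnegative.

The quantity $R$ is invariant under linear changes of coordinates. At a given point, we may therefore assume that $\tau=I$ and $D^2u=\mathrm{diag}(\beta_i)$. The tensors $u_{ijk}$ and $\gamma_{ijk}=\partial^k\tau^{ij}$ are fully symmetric. Hence
$$\begin{aligned}R&=\sum_{ijk}\Big[\big(u_{ijk}+(\beta_i+\beta_j)\gamma_{ijk}\big)\big(u_{ijk}+\beta_i\gamma_{ijk}\big)+\big(u_{ijk}+\beta_k\gamma_{ijk}\big)u_{ijk}\Big]\\&=2\sum_{ijk}\Big(u_{ijk}+\frac{\beta_i+\beta_j+\beta_k}3\gamma_{ijk}\Big)^2+\frac16\sum_{ijk}(\beta_i-\beta_j)^2\gamma_{ijk}^2\ \ge0 .\end{aligned}$$

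For the second claim, note that $\mathcal L$ is a weighted Laplacian for the complete metric $\tau^{-1}\succeq\epsilon I$. By Chernoff's theorem [24], all its powers are essentially self-adjoint on $C_c^\infty$. If $g$ is orthogonal to every $f$, then $\mathcal L(\mathcal L+1)g=0$, and there are test functions $u\to g$ with $f\to0$ in $L^2$. Along this sequence $\mathbb E\,\mathrm{tr}((\tau D^2u)^2)=\mathbb E[uf]\to0$. Hence $D^2g=0$. □

*Proof of Lemma 1.* Fix $q\ge3$. Let $\phi_i(x)=e^{-qt_i}(a_i\cdot x)_+^q$ and
$$\mathcal S_q(t)=\min_\xi\log\int\exp\Big(\xi\cdot x-\tfrac12|x|_Q^2-\tfrac1q|x|^2-\sum_i\phi_i\Big)dx .$$
At the minimizer, the normalized integrand $e^{-V}$ is centred. Differentiating twice in a direction $r$, and taking the Schur complement in $\xi$, gives
$$q^{-2}D^2\mathcal S_q(r,r)=\mathrm{dist}^2\Big(\sum_ir_i\phi_i,\mathrm{Aff}\Big)-\sum_ir_i^2\,\mathbb E\phi_i .\tag{6}$$
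Here the distance to the affine functions is taken in $L^2(e^{-V})$.

We show that (6) is nonpositive. Mollify the function $s_+^q$, and adjust $\xi$ to keep the measure centred. By Cauchy–Schwarz, the inequality $\nabla\phi_i\nabla\phi_i^T\preceq\frac q{q-1}\phi_iD^2\phi_i$ is preserved. For $f$ as in Lemma 2,
$$m_i:=\mathbb E[f\phi_i]=-\mathbb E[F\cdot\nabla\phi_i]=\mathbb E\,\mathrm{tr}(MD^2\phi_i).$$
Each of these two expressions gives a bound:
$$m_i^2\le\tfrac q{q-1}\,\mathbb E\phi_i\;\mathbb E[F^TD^2\phi_iF],\qquad m_i^2\le\mathbb E\,\mathrm{tr}(\tau D^2\phi_i)\;\mathbb E\,\mathrm{tr}(D^2\phi_iM\tau^{-1}M).$$
Since $\tau$ is bounded, $\mathbb E\mathcal L\phi_i=0$, that is, $\mathbb E\,\mathrm{tr}(\tau D^2\phi_i)=\mathbb E[x\cdot\nabla\phi_i]$. As $\sum_iD^2\phi_i\preceq D^2V$, inequality (5) yields
$$\sum_i\frac{m_i^2}{e_i}\le\mathbb Ef^2,\qquad\text{where}\quad\frac1{e_i}=\frac{q-1}{q\,\mathbb E\phi_i}+\frac1{\mathbb E[x\cdot\nabla\phi_i]} .$$
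By the second claim of Lemma 2, $\mathrm{dist}^2(\sum r_i\phi_i,\mathrm{Aff})\le\sum r_i^2e_i$. Now remove the mollification. All moments converge, and $x\cdot\nabla\phi_i=q\phi_i$ in the limit, so $e_i\to\mathbb E\phi_i$. Thus $\mathcal S_q$ is concave.

As $q\to\infty$, the convex functions of $\xi$ being minimized converge pointwise to $\Phi(e^t,\cdot)$, by dominated convergence. The limit is coercive, since $0$ is interior to $P(e^t)$. Hence the minima converge, and $\mathcal S_q(t)\to\mathcal S(e^t)$. □

## 2.2 From means to transport

We use the following theorem of [16]. *If a centred log-concave density $\mu$ is subgaussian with parameter $a$ in every direction, then $\mathrm{Ent}_\mu(f^2)\le Ca^2\,\mathbb E_\mu|\nabla f|^2$ for all $f\in C_c^\infty$.*

**Lemma 3.** *Let $\mu$ be a log-concave density and $H\succ0$. If $|\bar\nu-\bar\mu|_H^2\le\alpha(\mathrm{KL}(\nu|\mu)+1)$ for all $\nu$, then $\mathcal W_H^2(\nu,\mu)\le C\alpha\,\mathrm{KL}(\nu|\mu)$ for all $\nu$.*

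*Proof.* Take $H=I$. For a unit vector $u$, apply the hypothesis to $\mu$ conditioned on $\{u\cdot(x-\bar\mu)\ge t\}$. This event then has probability at most $e^{1-t^2/\alpha}$. So [16] applies with $a^2=C\alpha$, and the log-Sobolev inequality implies the transport inequality [25]. □

# 3 HMC with reflections from a cold start

## 3.1 The dynamics

Fix a target $\mu$ and a mass matrix $H\succ0$. Inside $P$, the particle obeys $\dot X=V$ and $H\dot V=-\nabla U(X)$. On facet $i$, the momentum $HV$ jumps by $-\lambda a_i$. We call $\lambda>0$ the *impulse*.

In coordinates where $H=I$, we have $\lambda|a_i|=u+u'$, with $u$ and $u'$ the incoming and outgoing normal speeds. We consider two rules:

- *specular:* $u'=u$, as in [1];
- *non-grazing:* $e^{-u^2/2}+e^{-u'^2/2}=1$.

The second is a deterministic variant of resampling the normal speed, as in [26].

**Algorithm 1: one HMC step.**

1. Draw $V_0\sim\mathcal N(0,H^{-1})$, and draw $t$ uniformly in $[0,t_{\max}]$.
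2. Follow the flow for time $t$, and return $X_t$.

Both rules preserve the flux measure $ue^{-u^2/2}du$, and the total flux through $\partial P$ is finite. The usual Liouville argument for billiards therefore applies. Outside a null set, trajectories exist for all $t\in\mathbb R$, avoid lower-dimensional faces, and reflect finitely often in bounded time. The flow preserves $\mu\otimes\mathcal N(0,H^{-1})$.

We denote by $t_j,i_j,\lambda_j$ the time, facet and impulse of the $j$-th reflection. Three elementary facts will be used.

**(F1)** At equilibrium, facet $i$ receives a mean impulse $p_i(\mu)$ per unit time, whatever $H$ is. It is hit at rate at most $p_i(\mu)|a_i|_{H^{-1}}$. Both follow by integrating against the flux measure.

**(F2)** Under the non-grazing rule, $u+u'\ge1$. The number of reflections is thus at most $\sum_j\lambda_j|a_{i_j}|_{H^{-1}}$.

**(F3)** Let $H=I$, with $0$ interior to $P$. Differentiating $X\cdot V$ gives, on any time interval,
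$$\sum_j\lambda_jb_{i_j}=\int\big(|V|^2-X\cdot\nabla U(X)\big)dt-\big[X\cdot V\big].$$
If $X_0\sim\rho$, entropy conservation and the Gibbs principle give $\mathbb E|V_t|^2\le2n+4\,\mathrm{KL}(\rho|\mu)$. In particular, the total impulse has finite mean when this entropy is finite.

## 3.2 Entropy along a trajectory

The next statement adapts to hard walls the Wasserstein acceleration argument of [12, 13, 14]. We keep the boundary term, since it controls the reflections.

For $\delta\in\mathbb R_+^m$, put $\ell(\delta)=-\log\mu(P(b-\delta))$. When this is finite, let $\mu_\delta$ be $\mu$ conditioned on $P(b-\delta)$.

**Proposition 1.** *Start the flow, with either rule, from $\rho\otimes\mathcal N(0,H^{-1})$. Let $\rho_t$ be the law of $X_t$, let $k(t)=\mathrm{KL}(\rho_t|\mu)$, and assume $k(0),\ell(\delta)<\infty$. For $t^-<t^+$, put $\chi(t)=((t-t^-)(t^+-t))_+$. Then*
$$\mathbb E\sum_j\chi(t_j)\lambda_j\delta_{i_j}+3\int\chi k\ \le\ \big(2k(0)+\ell(\delta)\big)\int\chi+\int_{t^-}^{t^+}\mathcal W_H^2(\rho_t,\mu_\delta)\,dt .\tag{7}$$

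*Proof.* Take $H=I$. Let $k_v(t)$ be the mean relative entropy of the law of $V_t$ given $X_t$, with respect to $\mathcal N(0,I)$. The flow is invertible and preserves equilibrium, so $k+k_v=k(0)$.

*Smoothing.* Fix $\sigma>0$ and an independent standard Gaussian $Z$. Let $\tilde X_t=X_t+\sigma Z$, with law $\tilde\rho_t$. Let $\nu\propto e^{-\sigma|x|^2}\mu_\delta$ and $w(t)=\frac12\mathcal W_I^2(\tilde\rho_t,\nu)$.

The field $\bar v_t(x)=\mathbb E[V_t\mid\tilde X_t=x]$ is locally bounded and locally Lipschitz in $x$, uniformly in $t$. It solves the continuity equation for $\tilde\rho_t$. By [27, Prop. 8.1.8], there is a process with $\dot Y_t=\bar v_t(Y_t)$ and $Y_t\sim\tilde\rho_t$. Both $X$ and $Y$ are Lipschitz curves in $L^2$. For almost every $t$, they are differentiable in $L^2$, with derivatives $V_t$ and $\bar v_t(Y_t)$.

*Two couplings.* Fix $t$, and let $\nabla\varphi$ be the Brenier map from $\tilde\rho_t$ to $\nu$. We have $-D^2\log\tilde\rho_t\preceq\sigma^{-2}I$, and $\nu$ is strongly log-concave. By Caffarelli's contraction theorem [28], $\nabla\varphi$ is Lipschitz, with a constant depending only on $\sigma$. Put
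$$B(x',x)=\varphi(x')-\varphi(x)-\nabla\varphi(x)\cdot(x'-x).$$
The expression $\frac12|x'-\nabla\varphi(x)|^2-\frac12|x-\nabla\varphi(x)|^2-B(x',x)$ is a function of $x'$ minus a function of $x$. It therefore has the same mean at $(Y_s,Y_t)$ and at $(\tilde X_s,\tilde X_t)$.

Set $\Delta=X_s-X_t$ and $\Theta=\tilde X_t-\nabla\varphi(\tilde X_t)$. Since $w(s)\le\frac12\mathbb E|Y_s-\nabla\varphi(Y_t)|^2$, we obtain
$$w(s)-w(t)\le\mathbb E\big[\Theta\cdot\Delta+\tfrac12|\Delta|^2-B(\tilde X_s,\tilde X_t)\big]+\mathbb EB(Y_s,Y_t).\tag{8}$$

*Second differences.* Add (8) for $s=t\pm h$, and use
$$X_{t+h}+X_{t-h}-2X_t=-\int(h-|s-t|)_+\nabla U(X_s)\,ds-\sum_j(h-|t_j-t|)_+\lambda_ja_{i_j}.$$
As $\nabla\varphi$ takes values in $P(b-\delta)$, we have $a_{i_j}\cdot\Theta\ge\delta_{i_j}-|a_{i_j}||\tilde X_t-X_{t_j}|$. Write
$$\frac{w(t+h)+w(t-h)-2w(t)}{h^2}=r_h(t)-\mathbb E\sum_j\frac{(h-|t_j-t|)_+}{h^2}\lambda_j\big(\delta_{i_j}-|a_{i_j}||\tilde X_t-X_{t_j}|\big).\tag{9}$$
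By (8), the remainder $r_h$ is bounded above, uniformly in $h$ and $t$.

Let $G=D^2\varphi(\tilde X_t)$, which exists almost surely, and let $\Sigma=\mathrm{Cov}(V_t\mid\tilde X_t)$. Dominated convergence gives, for almost every $t$,
$$\limsup_{h\to0}r_h(t)\le\mathbb E\big[|\bar v_t(\tilde X_t)|^2+\mathrm{tr}\,\Sigma-\mathrm{tr}(\Sigma G)\big]-\mathbb E[\Theta\cdot\nabla U(X_t)].$$
We bound the right-hand side with four facts:

- $\mathrm{tr}(\Sigma G)\ge n+\log\det\Sigma+\log\det G$.
- $\mathbb E[|\bar v_t|^2+\mathrm{tr}\,\Sigma-n-\log\det\Sigma]\le2k_v(t)$, since Gaussians maximize entropy and $\mathrm{KL}$ is convex.
- $\mathbb E\log\det G=\mathcal H(\nu)-\mathcal H(\tilde\rho_t)$, by the Monge–Ampère equation.
- $\mathbb E[\Theta\cdot\nabla U(X_t)]\ge\mathbb EU(X_t)-\mathbb E_\nu U$, since $U$ is convex and $Z$ is independent.

Hence
$$\limsup_{h\to0}r_h(t)\le2k_v(t)+\big(\mathcal H(\tilde\rho_t)-\mathbb EU(X_t)\big)-\big(\mathcal H(\nu)-\mathbb E_\nu U\big).$$
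As $\sigma\to0$, this stays bounded above. By upper semicontinuity of entropy, its limit superior is at most $2k_v(t)-k(t)+\ell(\delta)=2k(0)-3k(t)+\ell(\delta)$.

*Conclusion.* Integrate (9) against $\chi$. The second differences of $\chi$ are at least $-2h^2$, so the left-hand side is at least $-2\int_{t^--h}^{t^++h}w$. Let $h\to0$ and then $\sigma\to0$. Fatou's lemma handles $r_h$, and dominated convergence handles the impulses, by (F3). This gives (7). □

**Corollary 1.** *Suppose that $\mathcal W_H^2(\nu,\mu)\le\alpha(\mathrm{KL}(\nu|\mu)+\eta)$ for all $\nu$, and that $t_{\max}^2\ge18\alpha$. Then one HMC step takes relative entropy $k$ to at most $\frac{23}{27}k+\frac2{27}\eta$.*

*Proof.* Apply (7) on $[0,t_{\max}]$ with $\delta=0$. Here $\int\chi=t_{\max}^3/6$ and $k(t)\le k$. So the $\chi$-weighted average of $k-k(t)$ is at least $\frac29k-\frac19\eta$. Since $\chi/\int\chi\le3/(2t_{\max})$, the uniform average is at least two thirds of this. We conclude by convexity of $\mathrm{KL}$. □

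## 3.3 Convergence result

The *asymmetry* of a target is $A=\max_i\max_Ps_i/s_i(\bar\mu)$. It is at most 2 if the target is centrally symmetric.

**Theorem 2.** *Let $\mu$ be any target. Run HMC with either rule, mass matrix $H_\mu$ and $t_{\max}=C\sqrt A$. Each step multiplies the relative entropy by at most $23/27$. At equilibrium, the mean number of reflections per step is at most $Cn\sqrt A$.*

*Proof.* By (3), $|\bar\nu-\bar\mu|^2_{H_\mu}\le2A\,\mathrm{KL}(\nu|\mu)$. Lemma 3 and Corollary 1 give the contraction. By (F1), Cauchy–Schwarz and (1), the reflection rate is at most
$$\Big(\sum_ip_is_i(\bar\mu)\Big)^{1/2}\Big(\sum_i\frac{p_i}{s_i(\bar\mu)}|a_i|^2_{H_\mu^{-1}}\Big)^{1/2}\le n.\qquad\square$$

Thus $O(\log(n/\varepsilon))$ steps reach total variation $\varepsilon$ from any start whose density is at most $e^{\mathrm{poly}(n)}\mu$.

**Remark 3.** *Every target is close to one of logarithmic asymmetry.* A nonnegative log-concave variable satisfies $\mathbb P(s>t\,\mathbb Es)\le e^{1-t}$ and $\mathbb Es^2\le2(\mathbb Es)^2$. For $\varepsilon\le1/8$, add the constraints $s_i\le s_i(\bar\mu)\log(em/\varepsilon)$. This removes mass at most $\varepsilon$, and changes each mean slack by a factor at most 2. The new target has $A\le2\log(em/\varepsilon)$.

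**Remark 4.** *For a centred Gaussian of variance $\sigma^2$ on $[-1,1]^n$, the matrix $H_\mu$ is scalar, of order $\max(1,\sigma^{-2})$. Up to constants, Theorem 2 gives the travel time $\min(1,\sigma)$ proposed in [1], with a rate uniform in $\sigma$.*

## 3.4 Counting reflections out of equilibrium

From now on the target is uniform.

**Definition 2.** *Let $g$ be the centroid of $P$ and $\kappa\ge1$. A point $z$ is a $\kappa$-centre if $s_i(z)\ge s_i(g)/\kappa$ for all $i$. Equivalently, $z\in g+(1-1/\kappa)(P-g)$.*

**Normalization.** Place a $\kappa$-centre at the origin, and scale the constraints so that $b_i=1$. For $\varepsilon\le1/2$, set
$$L=\lceil C_0\kappa\log(m/\varepsilon)\rceil.$$
The universal constant $C_0$ is chosen large, so that $L$ dominates the constants and the multiples of $\log(mL)$ that appear below.

Let $K=P\cap\{s_i\le L\text{ for all }i\}$, and let $\pi$ be uniform on $K$. By the tail bound of Remark 3, $\pi$ is within $\varepsilon/4$ of the uniform law on $P$. We relabel the at most $2m$ distinct constraints of $K$ as $a_i\cdot x\le1$, $i\le m$. Then $0\le s_i\le L$ on $K$.

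Put $D=\Lambda(\mathbf 1)$, so that
$$\{|x|_D\le1\}\subset K\subset\{|x|_D^2\le mL^2\}.$$
Our cold start $\rho_{\rm in}$ is uniform on the inner ellipsoid. It satisfies $\mathrm{KL}(\rho_{\rm in}|\pi)\le nL$. The notation $\ell(\delta)$ and $\pi_\delta$ now refers to $\pi$.

**Definition 3.** *A vector $c\in\mathbb R_+^m$ is $\eta$-admissible if $c\cdot\delta\le\ell(\delta)+\eta$ for all $\delta\in\mathbb R^m_+$.*

Admissible vectors are approximate pressures. Every $c$ is $L|c|$-admissible, since $\ell(\delta)<\infty$ forces $\delta_i\le L$. Conversely, the choice $\delta=\frac12\mathbf 1$ shows that an $\eta$-admissible vector has $|c|\le2(n+\eta)$.

**Lemma 4.** *Let $c$ be $\eta$-admissible, with $\eta\ge L$ and $\Lambda(c)\succ0$. For every density $\rho$ on $K$,*
$$\mathcal W^2_{\Lambda(c)}(\rho,\pi)\le L^2(\mathrm{KL}(\rho|\pi)+\eta).$$

*Proof.* We construct a target in dimension $n+1$ whose true pressures dominate $c/2$. Put $\beta=8\eta$, and define
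$$\tilde K_\delta=\{(x,\theta):0\le\theta\le1,\ a_i\cdot x+\theta\delta_i\le1\},\qquad \Psi(\delta)=\log\int_0^1e^{\beta\theta-\ell(\theta\delta)}d\theta .$$
Thus $e^{\Psi(\delta)}\mathrm{vol}\,K=\int_{\tilde K_\delta}e^{\beta\theta}$. Let $\delta$ maximize $\Psi(\delta)+\frac12c\cdot\delta$ among nonnegative vectors that vanish where $c$ does and satisfy $c\cdot\delta\le\beta$.

At $\delta=0$, the objective is at least $\beta-\log(2\beta)>5\eta$. When $c\cdot\delta=\beta$, admissibility gives $\Psi\le\eta$, so the objective is at most $5\eta$. Hence the maximizer has $c\cdot\delta<\beta$ and $\Psi(\delta)\ge\eta$. Since $\theta\delta_i\le L$ on $\tilde K_\delta$, we have $\Psi(\delta)\le\beta L/\|\delta\|_\infty$. Therefore $\|\delta\|_\infty\le8L$.

Let $\tilde\mu\propto e^{\beta\theta}1_{\tilde K_\delta}$. Raising $\delta_i$ by $h$ removes no more mass than lowering the right-hand side of constraint $i$ by $h$. Maximality therefore gives $p_i(\tilde\mu)\ge c_i/2$. By (3) and Lemma 3,
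$$\mathcal W^2(\cdot,\tilde\mu)\le CL\,\mathrm{KL}(\cdot|\tilde\mu)\quad\text{for the squared norm}\quad\theta^2+\sum_ic_i(a_i\cdot x+\theta\delta_i)^2 .$$

Now lift $X\sim\rho$ to $((1-\frac1{2n})X,\theta)$, with $\theta$ independent and uniform on $[0,\frac1{16nL}]$. The lift lies in $\tilde K_\delta$, where $\tilde\mu\ge e^{-\beta}/\mathrm{vol}\,K$. Its entropy relative to $\tilde\mu$ is at most
$$\mathrm{KL}(\rho|\pi)+\beta+1+\log(16nL)\le\mathrm{KL}(\rho|\pi)+9\eta.$$
Lift $\pi$ in the same way. By the triangle inequality, the two lifts can be coupled at cost $CL(\mathrm{KL}(\rho|\pi)+\eta)$. The difference of their last coordinates satisfies $(\Delta\theta)^2\sum_ic_i\delta_i^2\le\eta$. Undoing the lift couples $\rho$ and $\pi$ at cost $CL(\mathrm{KL}(\rho|\pi)+\eta)$. □

**Theorem 3.** *Let $P$ be any polytope, normalized about its centroid. There exist mass matrices $H_1,\dots,H_k$, with $k=O(\log(m/\varepsilon))$, such that the following holds. Start from $\rho_{\rm in}$ and make $k$ non-grazing HMC steps in $K$, with these matrices and $t_{\max}=L^2$. The result is within $\varepsilon$ of uniform on $P$ in total variation. The expected total number of reflections is $O(n\log^4(m/\varepsilon))$.*

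*Proof.* For $L\le\eta\le nL$, let $c^\eta$ maximize $\log\det\Lambda(c)$ on the compact convex set of $\eta$-admissible vectors. Put $H=\Lambda(c^\eta)$. First-order optimality gives
$$\sum_ic_i|a_i|^2_{H^{-1}}\le n\qquad\text{for every $\eta$-admissible }c.\tag{10}$$

Consider a step with this matrix, started from relative entropy at most $\eta$. By Lemma 4 and Corollary 1, the entropy becomes at most $\frac{25}{27}\eta$. So $O(\log n)$ steps lower the bound from $nL$ to $L$. We then keep $\eta=L$. Lemmas 4 and 3 give $\mathcal W_H^2\le CL^3\,\mathrm{KL}$, so every further step contracts entropy by $23/27$. Pinsker's inequality gives the claimed accuracy.

To count reflections, let $\lambda\in\mathbb R_+^m$ collect the impulses received by each facet during $[0,t_{\max}]$. Lemma 4 gives $\mathcal W_H^2(\rho_t,\pi_\delta)\le6L^2(\ell(\delta)+\eta)$. Applying (7) on $[-t_{\max},2t_{\max}]$, we get
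$$\delta\cdot\mathbb E\lambda\le Ct_{\max}(\ell(\delta)+\eta).$$
Thus $c=\mathbb E\lambda/(Ct_{\max})$ is $\eta$-admissible. By (F2), Cauchy–Schwarz and (10), the step has at most $Ct_{\max}\sqrt{n|c|}\le CnL^{5/2}$ expected reflections. □

# 4 Application: sampling a polytope without rounding

The matrices of Theorems 2 and 3 depend on unknown quantities. We now learn a usable mass matrix from the impulses.

We count operations on exact real numbers, including square roots, elementary functions and random draws. Let $\omega>2$ be such that $m\times m$ matrices can be multiplied in $O(m^\omega)$ operations. Inversion and Cholesky factorization then have the same cost.

**Theorem 4.** *Given $m$ inequalities defining a polytope $P$, a $\kappa$-centre with its parameter $\kappa$, and $\varepsilon\le1/2$, Algorithm 4 returns a point within $\varepsilon$ of uniform on $P$ in total variation. Its expected number of operations is*
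$$\big(\kappa\log(m/\varepsilon)\big)^{O(1)}\,\big(m^\omega+m^{7/3}\big).$$

With the bound $\omega<2.372$ of [29], the matrix products dominate. With the bound $9/4$ announced in [30], the exponent is $7/3$.

**Remark 5.** *The centre of a symmetric polytope is a 1-centre. A warm start also provides a centre.* By log-concavity, $s_i\le u\,s_i(g)$ has probability $O(u)$ under the uniform law. Hence the average of $O(\log(m/\varepsilon))$ independent draws from an $M$-warm law is an $O(M)$-centre, with probability at least $1-\varepsilon$.

We keep the normalization of section 3.4, and put
$$\mathrm{rad}(H)=\max_i|a_i|_{H^{-1}},\qquad T=\lceil m^{1/3}\rceil+2 .$$
A small radius makes trajectories cheap, while admissibility makes them mix. We maintain both properties.

**Definition 4.** *A matrix $H\succ0$ has level $\eta$ if $\mathrm{rad}(H)^2\le2T^2$ and $H\preceq8L^2\Lambda(c)$ for some $\eta$-admissible $c$.*

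The matrix $D/T^2$ has level $m$. Each round of the algorithm will halve the level.

## 4.1 Approaching equilibrium

Let $0\prec Q\preceq D/L^2$, so that $|x|_Q^2\le m$ on $K$. Write $\pi_y\propto1_Ke^{-|x-y|_Q^2/2}$.

**Sampling a truncated Gaussian.** The law $\pi_y$ satisfies $\mathcal W_Q^2\le2\,\mathrm{KL}$, by strong log-concavity. Also $\mathrm{KL}(\rho_{\rm in}|\pi_y)\le nL+m+|y|_Q^2$. Run non-grazing HMC from $\rho_{\rm in}$, with mass matrix $Q$ and $t_{\max}=6$. By Corollary 1, $C(L+\log(1+|y|_Q))$ steps reach total variation $e^{-L}$. By (F2) and (F3), the expected number of reflections in each step is at most
$$C\,\mathrm{rad}(Q)\,(mL+|y|_Q^2).\tag{11}$$

The mass matrix equals the precision matrix, so trajectories are the harmonic arcs of [1, 3]. We precompute all $Q^{-1}a_i$ and $a_i^TQ^{-1}a_j$ in $O(m^\omega)$ operations. We then maintain $X$, $V$, and all $a_i\cdot X$ and $a_i\cdot V$. A step costs $O(m^2)$ operations, plus $O(m)$ per reflection [4].

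Until section 4.4, we treat these samples of $\pi_y$ as exact. The next routine is the proximal sampler [31].

**Algorithm 2: Equilibrate($Q$).**

1. Set $x_0=0$.
2. For $k=0,\dots,L$, draw $y_k\sim\mathcal N(x_k,Q^{-1})$ and then $x_{k+1}\sim\pi_{y_k}$.
3. Return $(x,y)=(x_{L+1},y_L)$.

By (1), $|p(\pi_y)|\le n+|y|_Q^2/4$. So we always have
$$\mathbb E|y_k|_Q^2\le2m,\qquad\mathbb E|p(\pi_y)|\le2m.\tag{12}$$

**Lemma 5.** *Suppose that $\mathcal W_Q^2(\rho,\pi)\le\frac1{100}(\mathrm{KL}(\rho|\pi)+\eta)$ for all $\rho$, with $\eta\ge0$. Then the law of $x$ has entropy at most $\eta/100+e^{-L}$ relative to $\pi$. Moreover, for all $\delta\in\mathbb R_+^m$,*
$$\delta\cdot\mathbb E\,p(\pi_y)\le2\ell(\delta)+\eta/40+e^{-L}.$$

*Proof.* Let $\rho_k$ be the law of $x_k$, and let $w_k=\mathcal W_Q^2(\rho_k,\pi)$. A tilde denotes convolution with $\mathcal N(0,Q^{-1})$. Joint convexity of relative entropy gives $\mathrm{KL}(\tilde\rho|\tilde\nu)\le\frac12\mathcal W_Q^2(\rho,\nu)$.

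By data processing, $\mathrm{KL}(\rho_{k+1}|\pi)\le w_k/2$. Hence $w_{k+1}\le w_k/200+\eta/100$. As $w_0\le m$, we get $w_L\le\eta/99+e^{-L}$, and the first claim follows.

By Prékopa's theorem, $\log\int_{P(b)}e^{-|x-y|_Q^2/2}dx$ is concave in $b$. Therefore
$$\delta\cdot p(\pi_y)\le-\log\pi_y\{s_i\ge\delta_i\ \forall i\}=\ell(\delta)+\log\frac{\tilde\pi(y)}{\tilde\pi_\delta(y)} .$$
Under $y\sim\tilde\rho_L$, the mean of the last term is at most
$$\mathrm{KL}(\tilde\rho_L|\tilde\pi_\delta)\le\tfrac12\mathcal W_Q^2(\rho_L,\pi_\delta)\le w_L+\tfrac1{100}(\ell(\delta)+\eta).\qquad\square$$

## 4.2 Two deterministic routines

Both routines use the same *doubling procedure*, a form of multiplicative weights. Start from $w=\mathbf 1/m$, and write $W=\Lambda(w)$. In each round, double $w_i$ for all indices that violate a given test. Stop when no index does.

Our tests are monotone in $W$, so an index that passes once passes thereafter. The number of rounds is thus at most $\log_2(m\max_iw_i)$.

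The first routine chooses the mass matrix used for measurements.

**Lemma 6** (Balance). *Let $\mathrm{rad}(M)\le T$ and $\mathrm{rad}(J)\le1$. With $O(L^2)$ matrix operations, one can compute weights $w$ and a matrix $J'$ such that*

1. *$\mathrm{rad}(J')\le1$ and $M\preceq J'\preceq17T^2M$;*
2. *$J'\preceq3M+144T^2D$;*
3. *$J'M^{-1}J'\preceq2M+32W$ and $|w|\le2+L^2\,\mathrm{tr}(JM^{-1})$.*

*Proof.* Use coordinates where $M=I$, so that $|a_i|\le T$. We use a rational substitute for a truncated square root:
$$f(s)=1+\sum_{r=1,2,4,\dots,r_*}\frac{rs}{s+r^2},\qquad4T^2\le r_*<8T^2 .$$
It is operator monotone. Each term is at most $\min(r,s/r)$. For $s\ge1$, a lower bound comes from the term with the largest $r\le\sqrt s$. This gives
$$1\le f(s)\le\min(1+4\sqrt s,\ 17T^2),\qquad\frac1{f(s)}\le\frac3{\sqrt s}+\frac1{2T^2}.$$

Run the doubling procedure with the test $a_i^Tf(W)^{-1}a_i\le1$, and return $J'=f(W)$. A violating index satisfies
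$$\tfrac16<a_i^TW^{-1/2}a_i\le T/\sqrt{w_i}.$$
So $w_i\le72T^2$ throughout, and there are at most $L/6$ rounds. Each round adds weight at most $6\,\mathrm{tr}\,W^{1/2}$, and this trace only increases.

By Cauchy–Schwarz, $(\mathrm{tr}\,W^{1/2})^2\le\mathrm{tr}(WJ^{-1})\,\mathrm{tr}J\le|w|\,\mathrm{tr}J$. Hence $|w|\le1+L\sqrt{|w|\,\mathrm{tr}J}$, which gives the bound on $|w|$. The remaining claims follow from $f(s)\le3+2s$ and $f(s)^2\le2+32s$. □

The second routine repairs the directions that measurements have missed. We quantify these directions by
$$\mathcal D(G,J)=\log\det(G+J/T^2)-\log\det G .$$
This decreases when $G$ increases. Considering eigenvalues shows that
$$T^{-2}\,\mathrm{tr}\big(J(G+J/T^2)^{-1}\big)\le\mathcal D(G,J).\tag{13}$$
If $J\preceq300T^2m\,G$, the left-hand side of (13) is also at least $\mathcal D(G,J)/L$. Indeed, $\log(1+s)\le\frac s{1+s}(1+\log(1+s))$.

**Lemma 7** (Complete). *Let $G\succ0$ and $\mathrm{rad}(J)\le1$. With $O(L)$ matrix operations, one can compute $w$ such that $\mathrm{rad}(G+W)^2\le2T^2$ and $|w|\le1+L\,\mathcal D(G,J)/T^2$.*

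*Proof.* Use the test $a_i^T(G+W)^{-1}a_i\le2T^2$. It holds once $w_i\ge1$, so there are at most $L$ rounds.

Put $Z=J/T^2$ and $E=(G+W)^{-1}-(G+W+Z)^{-1}\succeq0$. A violating index has $a_i^TEa_i\ge T^2$. So $T^2$ times the weight added in a round is at most
$$\mathrm{tr}(WE)\le\mathrm{tr}((G+W)E)=\mathrm{tr}\big(Z(G+W+Z)^{-1}\big)\le\mathcal D(G,J).\qquad\square$$

## 4.3 Measuring the pressure

Let $\epsilon=L^{-6}$. Let $t_*=\arccos0<2$ be a quarter period of the harmonic oscillator.

**Algorithm 3: Learn($H$).**

1. Set $c=\mathbf 1/m$ and $J=D$.
2. Repeat $L^2$ times:
   - (a) Put $M=\Lambda(c)+J/T^2$, and compute $J'$ by Lemma 6.
   - (b) Put $Q=(H^{-1}+M^{-1}+D^{-1})^{-1}/(800L^4)$, and let $(x,y)=$ Equilibrate($Q$).
   - (c) Make $T$ flights from $x$, with independent randomness. For each, draw $\zeta\sim\mathcal N(\epsilon J'x,\epsilon J')$. Use the mass matrix $M'=Q+\epsilon J'$, the potential $X\mapsto\frac12|X|^2_{M'}-(Qy+\zeta)\cdot X$, and a fresh Gaussian velocity. Follow the non-grazing flow for time $t_*$, and record the total impulse on each facet.
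   - (d) Let $\hat\lambda\in\mathbb R_+^m$ be the average of these $T$ records. Set $c\leftarrow c+\hat\lambda$ and $J\leftarrow J'$.
3. Compute $w$ by Lemma 7 with $G=\Lambda(c)$. Return $c+w$.

In Lemma 8 and the discussion before it, we condition on the previous iterations. Given $(y,\zeta)$, the law of $x$ is exactly the target defined by the potential in (c). Each flight is therefore at equilibrium. Pressure is linear in the density, so (F1) and (12) give
$$\mathbb E\hat\lambda=t_*\,\mathbb E\,p(\pi_y),\qquad\mathbb E|\hat\lambda|\le4m.\tag{14}$$

The walls must absorb the random momentum of each flight. The next lemma deduces that the facets which are hit cover most directions.

**Lemma 8.** *Let $\mathcal D$ and $\mathcal D'$ be the values of $\mathcal D(\Lambda(c),J)$ before and after an iteration. Then*
$$\mathbb E\mathcal D'\le\Big(1-\frac1{2L}\Big)\mathcal D+\frac{L^7m}T .$$

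*Proof.* By Lemma 6(2), induction and $T\ge3$, we always have $J\preceq300T^2m\,\Lambda(c)$. Put $G'=\Lambda(c+\hat\lambda)$ and $M_+=G'+J/T^2$. Concavity of $\log\det$, and the reverse form of (13), give
$$\mathcal D'\le\mathcal D(G',J)+T^{-2}\mathrm{tr}\big((J'-J)M_+^{-1}\big)\le\Big(1-\frac1L\Big)\mathcal D+T^{-2}\mathrm{tr}(J'M_+^{-1}).\tag{15}$$
We bound the last trace, in coordinates where $M=I$.

*One flight.* Let $\lambda\in\mathbb R_+^m$ be its record and $x'$ its endpoint. Solving the forced oscillator over a quarter period gives
$$z:=\sum_j\lambda_j\cos(t_j)\,a_{i_j}=M'V_0+Qy+\zeta-M'x' ,$$
where $j$ runs over the reflections. Thus $z=\sum_iu_ia_i$, with $0\le u\le\lambda\le T\hat\lambda$ coordinatewise. Since $M_+\succeq\Lambda(\hat\lambda)$,
$$|z|^2_{M_+^{-1}}\le\sum_{i:\hat\lambda_i>0}u_i^2/\hat\lambda_i\le T|\lambda| .$$

The vector $M'V_0+\zeta-\epsilon J'x$ has law $\mathcal N(0,2\epsilon J'+Q)$. We may write it as $\sqrt{2\epsilon}\,J'^{1/2}g+g'$, with $g$ standard Gaussian and $g'\sim\mathcal N(0,Q)$. Then
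$$z=\sqrt{2\epsilon}\,J'^{1/2}g+e,\qquad e=g'+Q(y-x')+\epsilon J'(x-x').$$
As $Q\preceq I$, the first two terms of $e$ have second moment at most $Cm$, by (12).

For the third term, let $w$ be the weights from Lemma 6. Item 3 gives $|J'(x-x')|^2\le2|x-x'|^2+32L^2|w|$. Also $\epsilon\,\mathbb E|x-x'|^2\le\mathbb E|x-x'|^2_{M'}\le t_*^2n$, because the flight is at equilibrium. Altogether,
$$\mathbb E\,|J'^{1/2}g|^2_{M_+^{-1}}\le C\big(Tm/\epsilon+\epsilon L^2|w|\big).\tag{16}$$

*All flights together.* The vectors $g_1,\dots,g_T$ are independent, but $M_+$ depends on them. We therefore need a bound that is uniform over its possible values. For $k\in\mathbb Z_{\ge0}^m$, let
$$M_k=I+\Lambda\big((2^{k_i}/m)_i\big),\qquad B_k=\frac{J'^{1/2}M_k^{-1}J'^{1/2}}{17T^2}\preceq I .$$
For fixed $k$, we have $\mathbb Ee^{-g^TB_kg}=\det(I+2B_k)^{-1/2}\le e^{-\mathrm{tr}B_k/2}$. Sum over $k$ with the probability weights $\prod_i2^{-k_i-1}$. Jensen's inequality gives
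$$\mathbb E\sup_k\Big[\frac T2\mathrm{tr}B_k-\sum_{l\le T}g_l^TB_kg_l-\sum_i(k_i+1)\log2\Big]\le0 .$$

Take the smallest $k$ with $2^{k_i}\ge m\hat\lambda_i$ for all $i$. Since $D/m\preceq I$, we have $M_+\preceq M_k\preceq2M_+$. The last sum in the bracket is at most $m\log(2+4|\hat\lambda|)$, whose mean is at most $mL$. Using (16),
$$\mathbb E\,\mathrm{tr}(J'M_+^{-1})\le C\big(Tm/\epsilon+\epsilon L^2|w|+TmL\big).$$
Finally, $|w|\le2+L^2T^2\mathcal D$ by Lemma 6(3) and (13). So the last term of (15) has mean at most $CL^6m/T+C\mathcal D/L^2$, which proves the lemma. □

**Lemma 9.** *The output $c$ of Learn($H$) always satisfies $\mathrm{rad}(\Lambda(c))^2\le2T^2$. If $H$ has level $\eta\ge L^9$, then $\mathbb Ec/(4L^2)$ is $\eta/2$-admissible.*

*Proof.* The radius bound is Lemma 7. Initially $\mathcal D\le mL$. By Lemma 8, its final value has mean at most $3L^8m/T$. Since $T^3\ge m$, the weights of step 3 satisfy $\mathbb E|w|\le4L^9$.

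By Lemma 4, every matrix $Q$ of step (b) satisfies the hypothesis of Lemma 5. Using (14), for any $\delta$ with $\ell(\delta)<\infty$,
$$\delta\cdot\mathbb Ec\le L(1+4L^9)+2L^2\big(2\ell(\delta)+\eta/40+1\big)\le4L^2\big(\ell(\delta)+\eta/2\big).\qquad\square$$

## 4.4 The sampler

Lemma 9 controls only the mean of the measured matrix. A harmonic mean turns this into a bound with high probability, whatever the correlations between reflections.

**Lemma 10.** *Let $G_1,\dots,G_L$ be i.i.d. positive definite matrices with mean $\bar G$. Let $H=(\frac1L\sum_lG_l^{-1})^{-1}$. Then $H\preceq2\bar G$ with probability at least $1-n2^{-L}$.*

*Proof.* Take $\bar G=I$. Operator concavity of the logarithm gives $L\log H\preceq\sum_l\log G_l$. By Lieb's theorem, in the form of [32, Lemma 3.4],
$$\mathbb E\,\mathrm{tr}\exp\Big(\sum_l\log G_l\Big)\le\mathrm{tr}\exp\Big(\sum_l\log\mathbb EG_l\Big)=n .$$
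Hence $\mathbb E\|H\|^L\le n$, and Markov's inequality concludes. □

**Algorithm 4: Sample.**

1. Set $H=D/T^2$.
2. Repeat $\lceil\log_2m\rceil$ times: run Learn($H$) independently $L$ times, and replace $H$ by the harmonic mean of the $L$ matrices $\Lambda(c)$.
3. Return the point $x$ of Equilibrate$\big(L^{-14}(H^{-1}+D^{-1})^{-1}\big)$.

If the number of operations ever exceeds $e^{L/2}$, stop and return the origin.

*Proof of Theorem 4.* First consider an ideal version without the operation limit. Each call to the truncated Gaussian sampler is executed, and its output is then replaced by an optimally coupled exact sample.

*Accuracy.* The harmonic mean preserves the bound $\mathrm{rad}^2\le2T^2$. By Lemmas 9 and 10, each round halves any level $\eta\ge L^9$, except with probability $n2^{-L}$. So, except with probability $Ln2^{-L}$, the final $H$ has level $L^9$.

Lemma 4 then gives $\mathcal W_H^2\le8L^{13}(\mathrm{KL}+1)$, and Lemma 3 gives $\mathcal W_H^2\le CL^{13}\,\mathrm{KL}$. Lemma 5 thus applies in step 3 with $\eta=0$. The output has entropy at most $e^{-L}$ relative to $\pi$.

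*Cost.* The following bounds hold whether or not the rounds succeed.

- There are $L^{O(1)}$ matrix operations, of cost $O(m^\omega)$ each.
- There are $L^{O(1)}$ calls to the Gaussian sampler, each with $Q\preceq D/L^2$ and $\mathrm{rad}(Q)\le L^{O(1)}T$. By (11) and the Gaussian tails of $y_k$, each makes $L^{O(1)}Tm$ expected reflections.
- There are $L^{O(1)}T$ measuring flights, each with $\mathrm{rad}(M')\le L^3$. By (F2) and (14), each makes at most $4L^3m$ expected reflections.

A trajectory costs $O(m^2)$ operations to start and $O(m)$ per reflection. The expected total is $L^{O(1)}(m^\omega+Tm^2)$.

*The actual algorithm.* With probability at least $1-L^{O(1)}e^{-L}$, no replacement changes a sample. The two versions then agree up to the operation limit. The complementary event adds at most $L^{O(1)}e^{-L/2}$ to the expected cost.

By Markov's inequality, the ideal version reaches the limit with probability at most $L^{O(1)}m^{O(1)}e^{-L/2}$. For $C_0$ large, these errors and the truncation error sum to at most $\varepsilon$. □

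# 5 Conclusion

The pressure on a facet bounds fluctuations in the same way as the Hessian of a potential does. This gives one answer to the question in [1] about the effect of reflections on mixing. With mass matrices built from pressures, the behaviour found there for the cube extends to every polytope, up to logarithmic factors and a negligible truncation. Since pressure can be measured, a usable mass matrix and travel time can be found at run time.

Three questions remain open. First, Theorem 4 needs a rough centre, and we do not know how to find one in a general polytope within the same time. Second, it uses $\tilde O(m^{4/3})$ reflections, whereas Theorem 3 shows that $\tilde O(n)$ suffice with ideal mass matrices. Closing this gap could reduce the cost of sampling to that of matrix multiplication. Third, our analysis assumes exact arithmetic, and the precision required by a robust implementation remains to be determined.
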